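# Template Analysis with Nested Fixpoints Is PSPACE-Complete for Linear and Polynomial Programs over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of checking safety and liveness properties of programs with real-valued variables in a template abstract domain. The most precise such analysis solves a system of nested least and greatest fixpoint equations. For one least fixpoint and linear arithmetic, Gawlitza and Monniaux proved the associated decision problem $\Pi_2^p$-complete. For nested fixpoints and polynomial arithmetic, the direct method uses one quantifier alternation per fixpoint alternation and takes doubly exponential time.

We prove that the general problem is PSPACE-complete. The upper bound holds for every nested system of monotone maps, continuous or not, whose graphs are given by real formulas with a fixed number of quantifier blocks. The solution has singly exponential algebraic degree, however deeply the fixpoints are nested. The lower bound holds for linear programs with two variables and no disjunctions in their statements. For linear programs and a fixed number of fixpoint alternations, we determine the exact level of the polynomial hierarchy. We also obtain PSPACE-completeness for Łukasiewicz $\mu$-terms, with or without products, and for real equation systems.

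## 1. Introduction

An analyzer that works in a template domain describes sets of states by inequalities $T_1(x)\le d_1,\dots,T_m(x)\le d_m$. The functions $T_i$ are chosen in advance, and the analyzer must find the bounds. For safety properties, the best bounds form a least fixpoint. Gawlitza and Monniaux [GM12] showed how to compute it exactly when the transitions are existential formulas of linear real arithmetic, and they determined the complexity of this task.

Their results concern a single least fixpoint, and they require linear statements and templates. They name the second restriction as a subject for further work. In this article we remove both restrictions.

### 1.1. Liveness in template domains

Consider the following program:

```
while (1 <= x && x <= 100) {      // point a
  x = x - 1;
  while (choice()) x = x / 2;     // point b
}
```

The inner loop may run forever, but no run visits $a$ infinitely often. To prove this, we bound the set of states from which such a run would start, using the template $-x\le d$. The best abstract transformers give

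$$d_a=_\nu\begin{cases}\min(-1,\,d_b-1)&\text{if }d_b\ge-99,\\-\infty&\text{otherwise,}\end{cases}\qquad\qquad d_b=_\mu\max(d_a,\,2d_b).$$

Here a least fixpoint is nested inside a greatest one. For $d_a<0$ the inner solution is $d_b=d_a$. The only fixpoint of the outer equation is then $-\infty$, which proves the property. With two greatest fixpoints we would get $d_a=-1$ and prove nothing. Parity conditions lead to arbitrarily deep nestings of this kind.

### 1.2. Existing approaches

**1.2.1. Quantifier elimination.** Extremal fixpoints are first-order definable, so they can be computed by quantifier elimination [Mon10]. With a fixed number of alternations, the resulting sentences can be decided in polynomial space [Ren92], and even in the counting hierarchy [Mei26]. With unboundedly many, the general algorithms use exponential space and doubly exponential time [BKR86, Ren92]. Unrestricted alternation really is expensive: the theory of the reals is NEXPTIME-hard [FR74], and elimination can produce doubly exponential degrees [DH88].

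**1.2.2. Strategy iteration.** For linear programs, strategy iteration replaces the search for real bounds by a search among exponentially many discrete objects [GS07a, GM12, MS26]. This explains the $\Pi_2^p$ upper bound of [GM12]. Massé [Mas12] applies the method to greatest fixpoints, and Gawlitza and Seidl [GS07b] apply it to nested systems of simple integer equations. These methods rely on the piecewise affine form of the equations.

**1.2.3. Quantitative $\mu$-calculi.** Nested monotone equations over the reals also underlie the Łukasiewicz $\mu$-calculus [MS17], real equation systems [GW23], and the probabilistic $\mu$-calculus with independent product [Mio12]. The closest earlier result is by Kalorkoti [Kal18]. He shows that Łukasiewicz $\mu$-terms, which are piecewise affine, have values of polynomial size and can be evaluated in exponential time. We know of no published singly exponential bound for general nested polynomial systems, and of no PSPACE-hardness result for these formalisms.

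### 1.3. Contributions

We study the *alarm problem*: given a program with a parity condition and a template, does the most precise analysis fail to exclude an accepting run?

Our main result is that this problem is in PSPACE for polynomial statements and templates (Theorem 5.3 and Corollary 5.4). We show that, because of monotonicity, all the nested fixpoints can be sought in one set of singly exponentially many algebraic numbers. The indices of these numbers play the role that strategies play in [GM12].

We also prove a matching lower bound (Theorem 6.4), and we classify the linear case for every fixed range of priorities (Theorem 6.6). In the following table, each entry is a completeness result.

| Priorities | Linear, paths listed explicitly | Linear, succinct statements | Polynomial |
|---|---|---|---|
| $\{1\}$ (reachability) | coNP | $\Pi_2^p$ [GM12] | not determined |
| $\{0\}$ (nontermination) | NP | NP | not determined |
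| $\{0,1\}$ (Büchi) | $\Sigma_2^p$ | $\Sigma_3^p$ | not determined |
| unrestricted | PSPACE | PSPACE | PSPACE |

Theorem 6.7 gives the corresponding results for Łukasiewicz $\mu$-terms and real equation systems.

### 1.4. Other related work

Nested equations over $[0,1]$ built from constants, minima, maxima and averages describe turn-based stochastic parity games. These can be solved in quasi-polynomial time [SF26]. Our hard instances use in addition only translations and a single multiplication by $2$.

For game operators, nested fixpoints are limits of discounted ones [AHM03]. Our upper bound also takes limits of perturbed equations, and it extracts lowest-order coefficients as Canny does [Can90]. The new point is the treatment of inner solutions that jump in the limit.

Our lower bound starts from the observation of [GM12] that a least fixpoint can enumerate truth assignments. To nest this construction, we use a discrete form of Schmidt's game [Sch66]. The way we remove subtraction resembles Berkowitz's removal of negations from slice functions [Ber82].

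## 2. Basics

### 2.1. Notations

Let $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$. Vectors are ordered componentwise, and $\mathbf 1$ is the all-ones vector. We write
$$\operatorname{clamp}(y;l,u)=\max(l,\min(u,y)).$$
Integers are written in binary. Polynomials are written as sums of monomials, with exponents in unary.

A monotone map $g$ on a complete lattice has a least fixpoint $\mu g$, which is the least $y$ with $g(y)\le y$. Dually, its greatest fixpoint $\nu g$ is the greatest $y$ with $g(y)\ge y$.

### 2.2. Nested Fixpoint Systems

A *system* $\mathcal E$ over a complete lattice $L$ is a list of equations
$$x_i=_{\sigma_i}f_i(x_1,\dots,x_n)\qquad(i=1,\dots,n),$$
where each $f_i:L^n\to L$ is monotone and each *sign* $\sigma_i$ is $\mu$ or $\nu$. The first equation is the outermost one.

For a *prefix* $a\in L^i$, we define $S(a)\in L^n$ by downward induction on $i$. If $i=n$, then $S(a)=a$. Otherwise,
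$$S(a)=S(a,c),\qquad\text{where } c=\sigma_{i+1}\big(y\mapsto f_{i+1}(S(a,y))\big).$$
The *solution* $\xi$ of $\mathcal E$ is the value of $S$ at the empty prefix. The following facts are standard [AN01, Mad97]; the second is Bekić's principle.

**Lemma 2.1.**

1. *$S(a)$ is monotone in $a$ and in the maps $f_1,\dots,f_n$.*
2. *Let $a\in L^i$, and let the equations with indices in $B=\{i+1,\dots,j\}$ have the same sign $\sigma$. Then $S(a)_B=\sigma\big(b\mapsto f_B(S(a,b))\big)$.*

In particular, consecutive equations of the same sign may be permuted.

### 2.3. Real Arithmetic

The map $x\mapsto\frac12+\frac{x}{2+2|x|}$ extends to an order isomorphism from $\overline{\mathbb R}$ to $[0,1]$. We call a map on $\overline{\mathbb R}^n$ semialgebraic if it becomes semialgebraic under this isomorphism. If all $f_i$ are semialgebraic, then so is $S$, because extremal fixpoints are first-order definable.

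A property holds *almost everywhere* on an open subset of $\mathbb R^d$ if it holds outside a semialgebraic set of dimension less than $d$. We use three facts from [BCR98].

- Semialgebraic maps do not increase dimension.
- A semialgebraic map on an open set is continuous almost everywhere.
- If a semialgebraic subset of $\mathbb R^d\times\mathbb R$ has dimension at most $d$, then its fibre over almost every point of $\mathbb R^d$ is finite.

We also need two algorithms.

**Theorem 2.2** (Renegar [Ren92, Theorems 1.1 and 1.2]). *Fix $\omega$. Given a prenex real formula of length $N$, with $v$ variables and at most $\omega$ quantifier blocks, one can output an equivalent quantifier-free formula using work space $(v+\log N)^{O(1)}$. Sentences can be decided within the same bound.*

**Theorem 2.3** (Neff [Nef94]). *Given a nonzero univariate integer polynomial of length $N$, one can output, using work space $(\log N)^{O(1)}$, rational intervals that cover its real roots and contain at most one root each.*

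Both results were published as bounds on parallel time, which give the stated space bounds by the usual simulation [Bor77]. For Theorem 2.3, one approximates all roots to a precision finer than the root separation bound.

## 3. The Framework

### 3.1. Control Flow Graphs and Collecting Semantics

A *program* $G$ has a finite set of program points, two of which are $\mathbf{start}$ and $\mathbf{exit}$. It has a finite set of edges $(u,s,v)$ labelled by statements. Every point $u\ne\mathbf{exit}$ has a *priority* $\Omega(u)\in\mathbb N$. A state is a real vector that gives the values of the program variables.

A run is *accepting* if it reaches $\mathbf{exit}$, or if it is infinite and the least priority that occurs infinitely often is even. Accepting runs represent violations of the property being checked.

Let $\operatorname{pre}_s(X)$ be the set of states with an $s$-successor in $X$. Let $V[\mathbf{exit}]$ be the set of all states, and for the other points put
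$$V[u]=_{\sigma(u)}\bigcup_{(u,s,v)}\operatorname{pre}_s(V[v]).\tag{1}$$
The equations are listed by increasing priority. The sign $\sigma(u)$ is $\nu$ if $\Omega(u)$ is even and $\mu$ otherwise. In the solution, $V[u]$ is the set of states from which an accepting run starts at $u$ [EJ91, AN01].

### 3.2. Statements

A *statement* is a formula built with $\wedge$ and $\vee$ from strict and non-strict polynomial inequalities with rational coefficients. It relates the current state $\mathbf x$ to the next state $\mathbf x'$. Any other variables in it are existentially quantified.

As in [GM12], a statement is *sequential* if it has no disjunction, and *merge-simple* if it is a disjunction of sequential statements. A general statement represents a disjunction of up to exponentially many sequential ones, its *paths*.

### 3.3. Abstract Semantics

A *template* is a vector $T=(T_1,\dots,T_m)$ of rational polynomials. It defines a Galois connection with $\overline{\mathbb R}^m$:
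$$\alpha(X)_i=\sup_{x\in X}T_i(x),\qquad\gamma(d)=\{x\mid T(x)\le d\}.$$

The *abstract semantics* $V^\sharp$ is the solution of the system obtained from (1) by replacing unions by maxima, $\operatorname{pre}_s$ by $\alpha\circ\operatorname{pre}_s\circ\gamma$, and $V[\mathbf{exit}]$ by $(\infty,\dots,\infty)$. It is sound, that is, $V[u]\subseteq\gamma(V^\sharp[u])$; see [CC00]. By Lemma 2.1, we may split every equation into $m$ scalar equations. We call the resulting system over $\overline{\mathbb R}$ $\mathcal E(G,T)$.

The **alarm problem** asks, given $G$ and $T$, whether $V^\sharp[\mathbf{start}]\ne(-\infty,\dots,-\infty)$. An instance is *linear* if all polynomials in $G$ and $T$ have degree at most one. Up to reversing the edges, the abstract reachability problem of [GM12] is the linear case in which every priority is $1$.

## 4. Basic Observations

Suppose that $c=\mu g$ is finite. For $y<c$ we have $y<g(y)\le c$. Thus $g(y)-y$ is nonzero and tends to zero as $y$ increases to $c$. This lets us determine $c$ from an algebraic description of $g$ to the left of $c$.

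In a nested system, however, the inner solution may jump at $c$. Consider
$$x_1=_\mu\max(-1,x_1/2),\qquad x_2=_\nu\min(1,x_1+x_2).$$
The solution is $(0,1)$, but $S(y)=(y,-\infty)$ for every $y<0$. A direct induction therefore needs two descriptions of the inner system, one to the left of $c$ and one at $c$. Its degree bound is squared at every level.

We avoid this by working close to the solution, which the next lemma permits.

**Lemma 4.1** (Locality). *Let $\xi$ be the solution of a system over $\overline{\mathbb R}$, and let $l\le\xi\le u$ in $\overline{\mathbb R}^n$. Replacing every $f_i$ by $\operatorname{clamp}(f_i;l_i,u_i)$ does not change the solution.*

*Proof.* First replace each $f_i$ by $\min(u_i,f_i)$. The new solution map $S'$ satisfies $S'\le S$. We show, by downward induction on the length $i$ of $a$, that $S(a)\le u$ implies $S'(a)=S(a)$. This is trivial for $i=n$.

Let $i<n$ and $c=S(a)_{i+1}$, and put
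$$g(y)=f_{i+1}(S(a,y)),\qquad g'(y)=\min\big(u_{i+1},f_{i+1}(S'(a,y))\big).$$
For $y\le c$ we have $S(a,y)\le S(a)\le u$ and $g(y)\le c\le u_{i+1}$. By induction, $S'(a,y)=S(a,y)$ and $g'(y)=g(y)$ for these $y$.

If $c=\mu g$, this gives $\mu g'=c$. If $c=\nu g$, then $c$ is a fixpoint of $g'$, and $g'\le g$ gives $\nu g'=c$. In both cases, $S'(a)=S'(a,c)=S(a)$.

The lower bounds are then introduced by the dual argument. ∎

For $J\subseteq\{1,\dots,n\}$, let $\mathcal E[J:=b]$ be the system obtained by deleting the equations with indices in $J$ and substituting the constants $b$ for their variables. The following consequence is familiar from the theory of equation systems [Mad97].

**Corollary 4.2.** *The solution of $\mathcal E[J:=\xi_J]$ consists of the remaining entries of $\xi$.*

*Proof.* Apply Lemma 4.1 with $l_i=u_i=\xi_i$ for $i\in J$, and with infinite bounds elsewhere. The equations in $J$ become constant and can be removed. ∎

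## 5. Solving Nested Systems

This section proves the upper bound. We first find *some* coordinate of the solution, which need not be the outermost one. Corollary 4.2 then lets us find the others.

### 5.1. Finding One Coordinate

Let $\mathcal E$ be a semialgebraic system over $\overline{\mathbb R}$ with $n\ge1$ equations. We regard the clamping bounds as parameters $p=(l,u)\in\mathbb R^{2n}$ and put
$$F_i(p,x)=\operatorname{clamp}(f_i(x);l_i,u_i).$$
These maps are real-valued, and they are monotone in both $p$ and $x$. For $1\le j\le n$, the $j$-th *residual set* of $\mathcal E$ is
$$Y_j=\big\{(p,x_1,\dots,x_j,r_j,\dots,r_n)\ \big|\ (p,x)\in\mathbb R^{3n},\ r=F(p,x)-x\big\}.$$
It is a semialgebraic image of $\mathbb R^{3n}$ in $\mathbb R^{3n+1}$, so it has empty interior. Its definition involves no fixpoints.

The *$x_j$-coefficients* of a polynomial are its coefficients when it is viewed as a polynomial over $\mathbb R[x_j]$ in the other variables.

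**Lemma 5.1.** *Suppose that all entries of the solution $\xi$ are finite. For each $j$, let $\mathcal P_j$ be a finite set of nonzero real polynomials whose zero sets cover $Y_j$. Then, for some $j$, the entry $\xi_j$ is a root of a nonzero $x_j$-coefficient of a member of $\mathcal P_j$.*

*Proof.* Let $C_j$ be the finite set of these roots, and suppose that $\xi_j\notin C_j$ for every $j$. Choose $\varepsilon>0$ such that $[\xi_j-\varepsilon,\xi_j+\varepsilon]$ misses $C_j$ for every $j$. Let $U$ be the open box of parameters that satisfy
$$\xi_i-\varepsilon<l_i<\xi_i<u_i<\xi_i+\varepsilon\qquad\text{for all }i.$$

For $b=(p,a)\in U\times\mathbb R^j$, let $S(b)\in\mathbb R^n$ be the value at the prefix $a$ of the solution map of the system with right-hand sides $F_i(p,\cdot)$. Put
$$G_j(b)=\big(p,\ S(b),\ F(p,S(b))\big)\in\mathbb R^{4n}.$$
For $b\in U\times\mathbb R^{j-1}$, put $s_j(b)=S(b)_j$. All these maps are semialgebraic, and they are monotone by Lemma 2.1. Moreover,
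$$G_{j-1}(b)=G_j(b,s_j(b)).$$
Since $s_j(b)\in[l_j,u_j]$, the map $s_j$ takes no value in $C_j$.

Write the points of $\mathbb R^{4n}$ as $(p,x,z)$, and let $r=z-x$. Define
$$W_n=\{(p,x,F(p,x))\mid(p,x)\in\mathbb R^{3n}\},\qquad W_{j-1}=\overline{W_j\cap\{r_j\ne0\}}\ \cap\ \{r_j=0\},$$
where the bar denotes closure. Consider the following assertions.

- $(A_j)$: $G_j(b)\in W_j$ for almost all $b\in U\times\mathbb R^j$.
- $(B_j)$: $s_j$ is not constant on any nonempty open set.

Assertion $(A_n)$ holds by definition. We show that $(A_j)$ implies $(B_j)$ and $(A_{j-1})$ for $j\ge1$. This yields $(B_1)$. But Lemma 4.1 gives $s_1(p)=\xi_1$ for all $p\in U$, so we will have a contradiction.

Assume $(A_j)$. We treat the case $\sigma_j=\mu$; the other case is dual.

*Step 1: passing to the limit.* For almost every $b\in U\times\mathbb R^{j-1}$, we have $G_j(b,y)\in W_j$ for all but finitely many $y$. Fix such a $b$ and let $c=s_j(b)$. Since $c$ is a least fixpoint,
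$$y<F_j(p,S(b,y))\le c\qquad\text{for all }y<c.$$
So the coordinate $r_j$ of $G_j(b,y)$ is nonzero, and it tends to $0$ as $y\uparrow c$. By monotonicity, $G_j(b,y)$ has a limit $G^-(b)$, and
$$G^-(b)\in W_{j-1},\qquad G^-(b)\le G_{j-1}(b).\tag{2}$$
The coordinates $(p,x_1,\dots,x_j)$ of $G^-(b)$ are $(b,c)$.

*Step 2: proof of $(B_j)$.* For a nonzero polynomial $P$ in $(p,x,r)$, let $\tau_iP$ be the coefficient of the lowest power of $r_i$ that occurs in $P$. The operation $\tau_i$ is multiplicative.

If $P$ vanishes on $W_i$, then $\tau_iP$ vanishes on $W_{i-1}$. Indeed, the quotient of $P$ by that power of $r_i$ vanishes on $W_i\cap\{r_i\ne0\}$, hence on the closure of this set, and it equals $\tau_iP$ where $r_i=0$.

The product of the members of $\mathcal P_j$ vanishes on $W_n$. Therefore the product of the polynomials
$$P^*=\tau_j\tau_{j+1}\cdots\tau_nP\qquad(P\in\mathcal P_j)$$
vanishes on $W_{j-1}$. Each $P^*$ is nonzero and involves only $p,x_1,\dots,x_j$. By Step 1,
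$$\prod_{P\in\mathcal P_j}P^*(b,s_j(b))=0\qquad\text{for almost all }b.$$

Suppose that $s_j$ has a constant value $c$ on a nonempty open set. Then $P^*(\cdot,c)$ is the zero polynomial for some $P\in\mathcal P_j$. Any nonzero $x_j$-coefficient of $P^*$ thus vanishes at $c$, and it is also an $x_j$-coefficient of $P$. Hence $c\in C_j$, which is impossible.

*Step 3: proof of $(A_{j-1})$.* Take $b$ as in Step 1 and a small $t>0$. We have $s_j(b-t\mathbf 1)<s_j(b)$, since otherwise $s_j$ would be constant on the box between these two points. Therefore
$$G_{j-1}(b-t\mathbf 1)\ \le\ G_j\big(b,s_j(b-t\mathbf 1)\big)\ \le\ G^-(b)\ \le\ G_{j-1}(b).$$
The map $G_{j-1}$ is continuous at almost every $b$. At such a point, letting $t\to0$ gives $G_{j-1}(b)=G^-(b)$. By (2), this proves $(A_{j-1})$. ∎

### 5.2. Candidate Values

For the rest of this section, fix $\omega$. Let $\mathcal E$ be a system over $[0,1]$ in which the graph of each $f_i$ is given by a prenex formula with at most $\omega$ quantifier blocks. Let $N$ be the input length. "Exponential" means $2^{N^{O(1)}}$.

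We extend each $f_i$ to $\overline{\mathbb R}^n$ by clamping its arguments to $[0,1]$. All fixpoints still lie in $[0,1]$, so $S$ is unchanged on prefixes from $[0,1]$.

For $J\subsetneq\{1,\dots,n\}$ and $j\notin J$, consider the residual set of $\mathcal E[J:=b]$ that belongs to the variable $x_j$. It is defined by a formula of polynomial length with at most $\omega+2$ blocks, in which $b$ is a tuple of additional free variables. Apply Theorem 2.2 to this formula. View each polynomial in the output as a polynomial over $\mathbb Z[b,x_j]$ in the other variables, and collect its coefficients.

Let $\mathcal Q$ be the list of all polynomials $Q(b,t)$ obtained in this way, for all $J$ and $j$, with $t$ standing for $x_j$. This list has exponential length and can be output in polynomial space.

A *chain* is a finite sequence of reals in which every term is a root of a nonzero polynomial $Q(b,\cdot)$, where $Q\in\mathcal Q$ and the entries of $b$ are earlier terms. There are finitely many chains of each length. Define
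$$A_i=\{a\in[0,1]^i\mid\text{one chain of length at most } i\cdot n\text{ contains all entries of }a\}.$$
The set $A_0$ contains the empty prefix.

**Lemma 5.2.** *If $i<n$ and $a\in A_i$, then $(a,S(a)_{i+1})\in A_{i+1}$.*

*Proof.* Start with a chain for $a$ and with $J=\{1,\dots,i\}$. We extend the chain and $J$ together, so that the chain always contains the entries of $b=S(a)_J$.

Suppose $J\ne\{1,\dots,n\}$. By Corollary 4.2, applied to $\mathcal E[\{1,\dots,i\}:=a]$, the solution of $\mathcal E[J:=b]$ is the rest of $S(a)$.

Substitute $b$ into the quantifier-free formula for one of its residual sets, and discard the polynomials that become identically zero. The zero sets of the remaining polynomials cover the residual set. Otherwise all signs would be constant near some point of the residual set, which would then have nonempty interior.

Lemma 5.1 now gives $j\notin J$ and $Q\in\mathcal Q$ such that $Q(b,\cdot)$ is nonzero and vanishes at $S(a)_j$. Append $S(a)_j$ to the chain and add $j$ to $J$. After at most $n$ steps, the chain contains all entries of $S(a)$. ∎

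### 5.3. The Algorithm

Let $K$ be the finite set of numbers that occur in chains of length at most $n^2$. The following procedure takes a prefix $a\in A_i$.

```
Solve(a):
  i := length of a
  if i = n then return a
  for each c in K with (a,c) in A_{i+1}:
      x := Solve(a,c)
      if f_{i+1}(x) = c, and c is the least (sign mu) or
         greatest (sign nu) such value seen so far, then best := x
  return best
```

**Theorem 5.3.** *Fix $\omega$. Consider systems over $[0,1]$ whose right-hand sides are monotone and have graphs given by formulas with at most $\omega$ quantifier blocks. The number of equations and their signs are unrestricted.*

1. *Any entry of the solution can be compared with a given rational number in polynomial space.*
2. *Every entry is a root of a nonzero integer polynomial whose degree and coefficient bit-length are at most $2^{N^{O(1)}}$, where $N$ is the length of the system.*

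*Proof.* We first show by downward induction that $\mathrm{Solve}(a)$ returns $S(a)$. Every value $c$ that passes the test $f_{i+1}(x)=c$ is a fixpoint of $y\mapsto f_{i+1}(S(a,y))$. By Lemma 5.2, the required extremal fixpoint is among the values tried. So it is the one selected.

Next we represent $K$. The chains of a given length at most $n^2$ are defined by a quantifier-free formula of exponential length. For each term $t$, this formula has a disjunction over all $Q\in\mathcal Q$ and all choices of earlier terms $b$. Each disjunct states that $Q(b,t)=0$ and that some coefficient of $Q(b,\cdot)$ is nonzero. Thus $K$ and the sets $A_i$ have existential definitions of exponential length, with only polynomially many variables.

Apply Theorem 2.2 to the definition of $K$. Since $K$ is finite, each of its elements is a root of a nonzero polynomial in the output. The output has exponential length, which proves (2).

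Apply Theorem 2.3 to these polynomials. We refer to an element of $K$ by the position of a polynomial and the position of an interval in the resulting lists. Such an index has polynomially many bits. Repetitions are harmless, and indices that denote no root are skipped.

Each test made by the procedure, including the final comparison, is now a real sentence of exponential length, with polynomially many variables and a bounded number of blocks. Theorem 2.2 decides it in polynomial space. The long intermediate formulas are never stored. They come from a constant number of successive space-bounded computations, so each bit can be recomputed when it is read.

Finally, the recursion has depth $n$, and each call stores $O(n)$ indices. This proves (1). ∎

**Corollary 5.4.** *The alarm problem is in PSPACE, for polynomial statements and polynomial templates.*

*Proof.* Each right-hand side of $\mathcal E(G,T)$ is monotone and is the supremum of an existentially definable set. After transport from $\overline{\mathbb R}$ to $[0,1]$, its graph is therefore defined by a formula of polynomial length with a bounded number of blocks. Use Theorem 5.3 to compare the entries for $\mathbf{start}$ with $0$. ∎

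## 6. Complexity

We now show that PSPACE is the exact complexity of the alarm problem. We then determine the cost of each fixpoint alternation in the linear case.

### 6.1. A Lower Bound on the Complexity

We reduce from quantified Boolean formulas
$$\Phi=Q_1\beta_1\cdots Q_k\beta_k\ \varphi(\beta_1,\dots,\beta_k),\qquad\beta_j\in\{0,1\}^m,$$
whose quantifiers alternate. Deciding $\Phi$ is PSPACE-complete. For fixed $k$, it is $\Sigma_k^p$-complete if $Q_1=\exists$ and $\Pi_k^p$-complete if $Q_1=\forall$ [Sto76, Wra76].

We first encode all the choices in one number. Put
$$B=2^{m+1},\qquad L_j=B^{k-j},\qquad D_j=L_{j-1}-L_j.$$
An integer $x\in[0,B^k)$ has $k$ digits in base $B$. Let $\beta_j$ be the $j$-th most significant digit modulo $2^m$, read as a bit vector, and let $\chi(x)=\varphi(\beta_1,\dots,\beta_k)$.

**Lemma 6.1.** *For every predicate $\varphi$, the formula $\Phi$ is equivalent to*
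$$Q_1t_1\in\{0,\dots,D_1\}\ \cdots\ Q_kt_k\in\{0,\dots,D_k\}\quad\chi(t_1+\dots+t_k).$$

*Proof.* Regard both formulas as games. In the second game, the position after $j$ moves is the *window* of $L_j$ consecutive integers that starts at $t_1+\dots+t_j$. Move $j$ chooses any window of length $L_j$ inside the previous one.

A *cell* of level $j$ is a window of length $L_j$ that starts at a multiple of $L_j$. It determines $\beta_1,\dots,\beta_j$. Consider the player who wins the first game, and call a cell *good* if these values form a winning position for her. The initial window is a good cell. We show that she can choose a good cell at each of her moves. This is clear for the first move of the game.

Suppose that her opponent makes move $j$ inside a good cell of level $j-1$. All cells of level $j$ inside that cell are good. If $j=k$, his window is one of them, and she wins. Otherwise, his window contains the first or second half of one of them. Each half consists of $2^m$ cells of level $j+1$, one for each value of $\beta_{j+1}$. One of these is good, and she chooses it. Hence the same player wins both games. ∎

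Next we test $\chi$ by monotone operations. A *monotone gate* computes $\max(a,b)$, $\min(a,b)$, or $\lambda a+\lambda'b+c$ with rational coefficients and $\lambda,\lambda'\ge0$. It is *expanding* if $\lambda+\lambda'>1$. On $\overline{\mathbb R}$, we omit terms with coefficient $0$ and put $-\infty+\infty=-\infty$.

**Lemma 6.2.** *Let $Z\subseteq\{0,\dots,2^M-1\}$ be given by a Boolean formula in the $M$ binary digits. In polynomial time, one can construct a circuit of monotone gates that computes the two functions $y\pm g(y)/\kappa$ on $\mathbb R$, where $\kappa>0$, $g\ge0$, and the zero set of $g$ is $Z$. Its only expanding gate computes $2y$.*

*Proof.* Put $\rho_M=y$. For $i=M-1,\dots,0$, put
$$b_i=\operatorname{clamp}(\rho_{i+1}-2^i+1;0,1),\qquad\rho_i=\rho_{i+1}-2^ib_i.$$
Then $y=\rho_0+\sum_i2^ib_i$. If $y$ is an integer in $[0,2^M)$, then the $b_i$ are its digits and $\rho_0=0$.

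Let $\psi(b)\in[0,1]$ be the negation of the given formula, evaluated with $\min$, $\max$ and $1-(\cdot)$. The function
$$g(y)=|\rho_0|+\sum_i\min(b_i,1-b_i)+\psi(b)$$
is nonnegative and has zero set $Z$. It has a circuit of polynomial size that uses integer constants, negation, positive integer multiples, sums and maxima.

For each gate $h$ of this circuit, we construct a positive integer $\kappa_h$ and two *rails* $h^\pm=y\pm h/\kappa_h$.

- For the input, take $\kappa_h=1$ and the rails $2y$ and $0$.
- For a constant $c$, take $\kappa_h=1$ and the rails $y\pm c$.
- For a negation, exchange the rails.
- For a positive multiple $ch$, keep the rails of $h$ and use $c\kappa_h$.
- For $h_1+h_2$, take $\kappa=\kappa_{h_1}+\kappa_{h_2}$ and the rails $(\kappa_{h_1}h_1^\pm+\kappa_{h_2}h_2^\pm)/\kappa$.
- For $\max(h_1,h_2)$, take the same $\kappa$. Obtain $y\pm h_i/\kappa$ as a convex combination of $h_i^\pm$ and $y$. Then take the maximum of the two $+$ values and the minimum of the two $-$ values.

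The integers $\kappa_h$ have polynomial length, and only the gate $2y$ is expanding. ∎

Call a system *elementary* if every right-hand side is one monotone gate applied to variables.

**Lemma 6.3.** *From $\Phi$, one can construct in polynomial time an elementary system and integers $\theta,R$ such that:*

1. *for $j\le k$, equation $j$ has sign $\mu$ if $Q_j=\forall$ and sign $\nu$ if $Q_j=\exists$, and all later equations have the sign of equation $k$;*
2. *only one gate is expanding, and the solution $\xi$ has all entries in $[-R,R]$;*
3. *$\Phi$ is true if and only if $\xi_1\ge\theta$.*

*Proof.* We first define a function $H$ by Lemma 6.2. If $Q_k=\forall$, let $Z=\{x\mid\neg\chi(x)\}$ and $H(y)=y+g(y)/\kappa$. If $Q_k=\exists$, let $Z=\{x\mid\chi(x)\}$ and $H(y)=y-g(y)/\kappa$.

With $x_0=0$, the first $k$ equations are
$$\begin{aligned}x_j&=_\mu\operatorname{clamp}(h_j;\ x_{j-1},\ x_{j-1}+D_j+1)&&\text{if }Q_j=\forall,\\x_j&=_\nu\operatorname{clamp}(h_j;\ x_{j-1}-1,\ x_{j-1}+D_j)&&\text{if }Q_j=\exists.\end{aligned}\tag{3}$$
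Here $h_k=H(x_k)$. For $j<k$, we put $h_j=x_{j+1}+1$ if $Q_j=\forall$, and $h_j=x_{j+1}-D_{j+1}-1$ if $Q_j=\exists$.

To make the system elementary, append one equation for each intermediate gate, in topological order. Each appended equation refers only to earlier variables, so the solution map simply evaluates these gates.

Extend $\chi$ to a predicate $P_k$ on all integers. Outside $[0,B^k)$, let it be true if $Q_k=\forall$ and false otherwise. Define
$$P_{j-1}(x)\iff Q_jt\in\{0,\dots,D_j\}\ P_j(x+t).$$
The value that the solution map gives to $x_j$ depends only on $x_{j-1}$; call it $M_j(x_{j-1})$. We claim that, for every integer $x$:

- if $Q_j=\forall$, then $M_j(x)$ is the least integer in $[x,x+D_j]$ that violates $P_j$, or $x+D_j+1$ if there is none;
- if $Q_j=\exists$, then $M_j(x)$ is the greatest integer in $[x,x+D_j]$ that satisfies $P_j$, or $x-1$ if there is none.

We use downward induction on $j$, and regard $h_j$ as a function of $y=x_j$ after solving the inner equations.

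Let $Q_j=\forall$. Then $M_j(x)$ is the least real $y\ge x$ such that $h_j(y)\le y$ or $y\ge x+D_j+1$. For $j=k$, the condition $h_j(y)\le y$ means $y\in Z$, which proves the claim.

For $j<k$, the right-hand side of (3) maps integers to integers in $[x,x+D_j+1]$. Iteration from $x$ therefore reaches the least fixpoint in finitely many steps, so this fixpoint is an integer. For an integer $y$, the induction hypothesis gives
$$h_j(y)\le y\iff M_{j+1}(y)=y-1\iff\neg P_j(y).$$
This proves the claim for $Q_j=\forall$. The case $Q_j=\exists$ is dual. There $h_k(y)\ge y$ means $y\in Z$, and for $j<k$ and integer $y$,
$$h_j(y)\ge y\iff M_{j+1}(y)=y+D_{j+1}+1\iff P_j(y).$$

By Lemma 6.1, $\Phi$ is equivalent to $P_0(0)$. So assertion 3 holds with $\theta=D_1+1$ if $Q_1=\forall$, and with $\theta=0$ otherwise. The entries $\xi_1,\dots,\xi_k$ lie in $[-k,B^k+k]$. Propagating this bound through the gates gives $R$. ∎

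**Theorem 6.4.** *The alarm problem is PSPACE-complete. It remains PSPACE-hard for programs with two variables $\mathbf y,\mathbf z$, sequential linear statements, and the template $(\mathbf y,\mathbf z)$.*

*Proof.* Membership is Corollary 5.4. For hardness, take the system of Lemma 6.3. For each equation $x_i=f_i(x_a,x_b)$, create two program points $v_i,w_i$ and the edges
$$(v_i,\ \mathbf y=\mathbf z=-R,\ \mathbf{exit}),\qquad(w_i,\ \mathbf y=\mathbf y'\wedge\mathbf z=-R,\ v_a),\qquad(w_i,\ \mathbf y=-R\wedge\mathbf z=\mathbf y',\ v_b).$$
Connect $v_i$ to $w_i$ by the following statements, each conjoined with $\mathbf z=-R$:

- for an affine gate, $\mathbf y=\lambda\mathbf y'+\lambda'\mathbf z'+c$;
- for a minimum, $\mathbf y\le\mathbf y'\wedge\mathbf y\le\mathbf z'$;
- for a maximum, $\mathbf y=\mathbf y'$ on one edge and $\mathbf y=\mathbf z'$ on another.

Finally, add the edge $(\mathbf{start},\ \mathbf y'\ge\theta,\ v_1)$. Let $e=0$ if $Q_1=\exists$, and $e=1$ otherwise. Give $v_j$ the priority $e+j-1$ for $j\le k$, and give all other points the priority $e+k-1$.

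List the points $w_i$ and $\mathbf{start}$ last. Their equations refer only to the points $v_i$, so they are simply evaluated. The right-hand side for the second bound at $v_i$ is the constant $-R$. Write $x_i$ for the first bound at $v_i$. Its right-hand side is always at least $-R$, so only values $x_i\ge-R$ matter for the fixpoints.

For such values, the bounds at $w_i$ are $(x_a,x_b)$, and the right-hand side for $x_i$ is $\max(-R,f_i(x_a,x_b))$. By Lemma 4.1, $V^\sharp[v_i]=(\xi_i,-R)$. There is thus an alarm exactly when $\xi_1\ge\theta$. ∎

### 6.2. A Fixed Number of Priorities

For linear instances, Lemma 5.1 yields rational solutions of polynomial size. This extends Kalorkoti's bound [Kal18] to template transformers, which may be discontinuous.

**Lemma 6.5.** *Let $(G,T)$ be linear, and let $a$ be a prefix for $\mathcal E(G,T)$ with rational or infinite entries. The finite entries of $S(a)$ are rational, and their length is polynomial in the length of $(G,T,a)$.*

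*Proof.* Call a number *small* if its length is polynomial in that of $(G,T)$. By linear programming duality, as in the proof of [GM12, Lemma 5.1], each finite value $f_i(d)$ is given by one of finitely many affine functions of the finite entries of $d$. Their coefficients come from vertices of dual linear programs and are small.

Let $J$ contain the indices of $a$ and those of the infinite entries of $S(a)$. We enlarge $J$ one index at a time, with $b=S(a)_J$, using Corollary 4.2 as in Lemma 5.2.

Suppose that $n'\ge1$ equations remain. Each $F_i(p,x)$ equals $l_i$, $u_i$, or one of the affine functions above. So each residual set is covered by the images of finitely many affine maps $\mathbb R^{3n'}\to\mathbb R^{3n'+1}$. Their matrices have small entries. Their offsets are affine in the finite entries of $b$, with small coefficients.

By Cramer's rule, each image lies in a hyperplane $\lambda\cdot w=\eta(b)$, where the vector $\lambda\ne0$ and the affine function $\eta$ have small integer coefficients. Lemma 5.1 then gives $j\notin J$ with $S(a)_j=\eta(b)/\lambda_*$, where $\lambda_*\ne0$ is the coefficient of $x_j$ in one of these hyperplanes.

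Each step thus multiplies a common denominator of the known finite entries, and a bound on their magnitude, by a small integer. There are at most $n$ steps. ∎

**Theorem 6.6.** *Fix $k\ge1$ and $e\in\{0,1\}$. Write $\Gamma_j$ for $\Sigma_j^p$ if $e=0$, and for $\Pi_j^p$ if $e=1$. Consider the alarm problem for linear instances with priorities in $\{e,\dots,e+k-1\}$.*

1. *With merge-simple statements, it is $\Gamma_k$-complete.*
2. *With arbitrary linear statements, it is $\Gamma_k$-complete if $e+k-1$ is even, and $\Gamma_{k+1}$-complete if $e+k-1$ is odd.*

*Proof.* *Membership.* We use the usual game reading of nested fixpoints; compare [BKMP19]. Let $\Delta$ be a downward closed predicate on $\overline{\mathbb R}^n$. Let $I$ be the group of equations of one priority, and let $a$ be a prefix for the preceding equations. By Lemma 2.1,
$$\begin{aligned}\Delta(S(a))&\iff\exists b\ \big(f_I(S(a,b))\le b\ \wedge\ \Delta(S(a,b))\big)&&\text{for sign }\mu,\\\Delta(S(a))&\iff\forall b\ \big(f_I(S(a,b))\not\ge b\ \vee\ \Delta(S(a,b))\big)&&\text{for sign }\nu.\end{aligned}$$
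Both equivalences remain true when $b$ ranges over any set that contains $S(a)_I$. By Lemma 6.5, vectors of polynomial length suffice. For fixed $b$, the condition in parentheses is again a downward closed predicate of $S(a,b)$.

Start with the predicate "all entries for $\mathbf{start}$ are $-\infty$" and apply these equivalences $k$ times. The absence of an alarm is then expressed by $k$ alternating quantifiers over strings of polynomial length. They are followed by a positive Boolean combination of conditions $f_i(x)\le x_i$, $f_i(x)<x_i$ and $x_i=-\infty$.

The abstract transformer of a sequential statement can be evaluated in polynomial time [GM12, Lemma 5.1]. For merge-simple statements, the final condition is therefore in P. For arbitrary statements it is in coNP, since each inequality must hold for all paths. If the last sign is $\nu$, this universal quantifier merges with the preceding one. Taking complements gives the upper bounds.

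*Hardness.* For fixed $k$, the reduction of Theorem 6.4 proves $\Gamma_k$-hardness. It remains to gain one level when $Q_k=\forall$ and disjunctions are allowed.

Replace $\varphi$ by a predicate $\exists\beta_{k+1}\,\varphi'$; Lemma 6.1 still applies. In (3), use
$$H(y)=\max\big(\{0\}\cup\{x+1\mid x\in\mathbb Z,\ 0\le x<B^k,\ x\le y,\ \chi(x)\}\big).$$
This function is monotone and integer-valued. For integers $y$, define $P_k(y)$ as $H(y)>y$. This agrees with $\chi$ on $[0,B^k)$, and the integer argument in Lemma 6.3 now also covers $j=k$.

As in [GM12, Theorem 7.1], a single statement implements $H$:
$$\mathbf y=0\ \vee\ \Big(\mathbf y=\mathbf y'+1\ \wedge\ \mathbf y'=\sum_i2^ib_i\ \wedge\ \varphi'\Big).$$
Here the digits $b_i$ and the bits of $\beta_{k+1}$ are auxiliary variables, restricted to $\{0,1\}$ by disjunctions, and $\varphi'$ is in negation normal form. Use this statement for the gate $H$ in the proof of Theorem 6.4. ∎

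### 6.3. Quantitative $\mu$-Calculi

*Łukasiewicz $\mu$-terms* [MS17] are interpreted over $[0,1]$. They are built from variables, $0$, $1$, multiplication by rationals in $[0,1]$, $\min$, $\max$, the binders $\mu$ and $\nu$, and
$$x\oplus y=\min(1,x+y),\qquad x\odot y=\max(0,x+y-1).$$
Terms *with products* may also use $xy$ and $x+y-xy$. *Real equation systems* [GW23] are systems over $\overline{\mathbb R}$. Their right-hand sides use variables, constants, positive multiples, sums, $\min$, $\max$, and certain monotone conditionals and tests for infinity.

**Theorem 6.7.** *With rational constants in binary, it is PSPACE-complete to decide whether a given rational number is at most*

1. *a given entry of the solution of a closed real equation system;*
2. *the value of a closed Łukasiewicz $\mu$-term, with or without products.*

*Proof.* A term becomes a system with one equation per binder, listed with outer binders first. All the operations have semialgebraic graphs, so the right-hand sides have existential definitions of polynomial length. Theorem 5.3 gives membership. Hardness in case 1 is Lemma 6.3, whose proof does not depend on the convention for $-\infty+\infty$.

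For case 2, work in an interval $[-R,R]$ and truncate every operation to it. After rescaling to $[0,1]$, convex combinations and translations are expressible with scalar multiples, $\oplus$ and $\odot$. The gate $2y$ becomes $(Y\odot\frac34)\oplus(Y\odot\frac34)$.

The variable $x_{j+1}$ occurs only once in the $j$-th equation of (3), so these equations nest into one term without duplication. The obstacle is that the circuit for $H$ shares gates. However, Lemma 6.3 uses only the monotonicity of $H$ and the sign of $H(y)-y$ for $y\in[-k,B^k+k]$. We construct a short term with the same signs.

Modify Lemma 6.2 by averaging each new rail with $y$, which doubles its $\kappa$. List the rails as $z_1,\dots,z_t$ in the order of construction. The correct value of $z_i$ is then $\zeta_i=(y+e_i)/2$. Here $e_i$ is an expression with a bounded number of gates, in $y$ and the rails of earlier gates. It is nonexpansive in the rails for the maximum norm. At the correct values, the expression $\bar e_i$ for the opposite rail satisfies $e_i+\bar e_i=2y$.

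Choose $R$, of polynomial length, so large that no truncation occurs at these values, or in (3) when $x_1,\dots,x_k\in[-k,B^k+k]$. Let $U_t$ be the variable for the output rail, and define
$$U_{i-1}=\frac12\Big(\mu z_i.\ \frac{e_i+U_i}{2}\Big)+\frac{y+\bar e_i}{4}.$$
The term $U_i$ occurs only once in $U_{i-1}$, so $U_0$ has polynomial length.

By downward induction, each $U_i$ is nonexpansive in the rails. Indeed, the body of the binder is then a contraction in $z_i$. If the earlier rails change by at most $\delta$, its unique fixpoint changes by some $\delta'\le(\delta+\max(\delta,\delta'))/2$, which forces $\delta'\le\delta$.

Now give $z_1,\dots,z_{i-1}$ their correct values, and let $z^*$ be that fixpoint. Then
$$U_{i-1}-y=\frac{z^*-\zeta_i}{2},\qquad\frac{e_i+U_i(\zeta_i)}{2}-\zeta_i=\frac{U_i(\zeta_i)-y}{2}.$$
For a contraction $\phi$ of an interval with fixpoint $z^*$, the numbers $\phi(\zeta)-\zeta$ and $z^*-\zeta$ have the same sign. Hence $U_{i-1}-y$ and $U_i(\zeta_i)-y$ have the same sign. It follows that $U_0(y)-y$ has the sign of $H(y)-y$, as required. ∎

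Theorem 5.3 also applies to the nested polynomial systems by which Michalewski and Mio [MM15] compute the probability of tree languages recognized by game automata.

## 7. Conclusion and further research directions

We have shown that the most precise template analysis of parity properties is PSPACE-complete over the reals, whether statements and templates are linear or polynomial. In the linear case with explicit paths, each fixpoint alternation adds exactly one level of the polynomial hierarchy. In the polynomial case, the algebraic degree of the bounds stays singly exponential.

We have not determined the exact complexity for polynomial programs with a fixed number of priorities, even a single one. Our upper bound uses limits and dimension, so it does not cover integer variables.

Finally, the procedure of Section 5.3 enumerates its candidates and is not meant to be practical. The algorithm of [GM12] finds its strategies on demand with an SMT solver. It would be useful to find the chains of Section 5.2 on demand as well.
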